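\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title[Entropy decay for networks with degenerate jumps]{Entropy decay without a uniform modified log-Sobolev inequality for weakly coupled neuron networks with degenerate jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

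\keywords{Galves--L\"ocherbach model, relative entropy, modified log-Sobolev inequality, Shearer inequality, concentration}
\subjclass[2020]{60K35, 60G55, 60E15}

\begin{abstract}
We consider finite Galves--L\"ocherbach networks whose intensities lie between two positive constants. We assume weak coupling: either resets and synapses have a small total influence on the intensities, or the neurons are compact and leaky, with Lipschitz intensities and small total synaptic weights. The graph is arbitrary. We prove that the relative entropy of the potentials decays exponentially, at a rate independent of the number $N$ of neurons and with a prefactor linear in the out-degree. For the future spike trains the prefactor is independent of the network as well. We also obtain a Shearer inequality and Chernoff bounds for spike trains, uniformly in $N$. In contrast, the modified log-Sobolev inequality studied by Papageorgiou does not hold uniformly: on certain trees of degree three, with constant intensities, its constant is at least of order $\log N$.
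\end{abstract}

\maketitle

\section{Introduction}

In the model of Galves and L\"ocherbach \cite{GL}, a neuron spikes at a rate determined by its membrane potential, sends a signal to its targets, and is reset to zero. The process is not reversible, and its invariant measure $\mu$ is in general not explicit.

Poincar\'e type inequalities for this process were obtained by Hodara and Papageorgiou \cite{HP,HP2}. Following the semigroup method of \cite{AL}, Papageorgiou \cite{Pa} then studied the modified log-Sobolev inequality
\begin{equation}\label{MLS}
P_t\left(f\log\frac{f}{P_tf}\right)\le C(t)\,P_t\left(\frac{\Gamma(f,f)}{f}\right).
\end{equation}
He proved it for certain functions of one neuron. For general functions he proved a version with additional terms, and used it to derive concentration bounds. His constants involve the smallest atom of $\mu$, so they deteriorate as the network grows.

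Much of the value of a log-Sobolev inequality lies in giving entropy decay and concentration independently of the dimension. We show that for these networks the inequality and its usual consequences behave differently. The constant in \eqref{MLS} cannot be chosen independently of the number of neurons, even for bounded degrees and constant intensities. Nevertheless, under weak coupling, the relative entropy decays at a rate that does not depend on that number, and the spike trains satisfy the Shearer inequality of a product measure up to a constant factor.

The closest earlier results need structure that is missing here. Caputo, M\"unch and Salez \cite{CMS} deduce entropy contraction from Wasserstein contraction when the time-reversed chain admits a coupling that never increases distances. Marcovici and Taati \cite{MT} treat particle systems with positive rates and a product invariant measure. For piecewise deterministic processes, Monmarch\'e \cite{Mo} bounds the entropy at time $t$ by a gradient energy of the initial datum. For non-equilibrium kinetic diffusions, estimates uniform in the number of particles are proved in \cite{HKMR}, together with a uniform log-Sobolev inequality. Approximate forms of Shearer's inequality \cite{CGFS} are known for weakly dependent Gibbs measures \cite{CP,CCP}. Our argument uses neither the time reversal nor any Gibbs property of $\mu$.

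\subsection{The model.}
Let $I=\{1,\dots,N\}$. The potential $X^i_t$ of neuron $i$ lies in an interval $\mathsf X_i$ containing $0$. Neuron $j$ spikes at rate $\phi_j(X^j_{t-})$, where
\[
0<\delta\le\phi_j\le M .
\]
The state then jumps from $x$ to $\Delta_j(x)$, where
\[
\Delta_j(x)^j=0,\qquad \Delta_j(x)^i=S_{j\to i}(x^i)\quad(i\ne j),
\]
for given maps $S_{j\to i}:\mathsf X_i\to\mathsf X_i$. Between spikes $X^i$ follows a semiflow $\Phi^i_t$ on $\mathsf X_i$, continuous in $t$. All these functions are Borel. We call $i$ a \emph{target} of $j$ if $S_{j\to i}$ is not the identity, and we write $D$ for the largest number of targets of a neuron.

In the \emph{pure jump} case $\Phi^i_t$ is the identity, and
\[
\Ge f(x)=\sum_j\phi_j(x^j)[f(\Delta_jx)-f(x)],\qquad
\Gamma(f,f)(x)=\frac12\sum_j\phi_j(x^j)[f(\Delta_jx)-f(x)]^2 .
\]
The process of \cite{Pa} is the pure jump case with $\mathsf X_i=[0,m]$ and
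\begin{equation}\label{rule}
S_{j\to i}(z)=z+W_{j\to i}\one_{\{z+W_{j\to i}\le m\}} .
\end{equation}
Here a weight equal to $0$, or larger than $m$, means that there is no synapse.

Construct the process by thinning Poisson clocks of rate $M$, with uniform marks in $[0,M]$. With positive probability every clock rings exactly once in $(0,1)$, with a mark below $\delta$, and then $X_1$ does not depend on $X_0$. So there is a unique invariant measure $\mu$, and $P_t(x,\cdot)\to\mu$ in total variation.

For $i\neq j$, the \emph{influence} $\Lambda_{ij}$ is the largest absolute change in the intensity of $i$ that results from inserting one spike of $j$ into its past input. The supremum is over all initial potentials, all times, and all finite input histories during which $i$ does not spike. Put $\Lambda_{ii}=0$. For a nonnegative matrix, $\|\cdot\|$ denotes the largest of its row and column sums. We use two alternative hypotheses, each with a parameter $\kappa\in(0,1]$.

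\medskip
\noindent\textbf{(H1)} \emph{Small influences.} We have $\|\Lambda\|\le\kappa\delta$, and $\sup\phi_i-\inf\phi_i\le\kappa\delta$ for every $i$.

\medskip
\noindent\textbf{(H2)} \emph{Compact leaky neurons with weak synapses.} Each $\mathsf X_i$ has length at most $m$, each $\phi_i$ is $L$-Lipschitz, and each $\Phi^i_t$ is $e^{-\alpha t}$-Lipschitz, where $\alpha>0$. Each $S_{j\to i}$ is $1$-Lipschitz and satisfies $|S_{j\to i}(z)-z|\le W_{j\to i}$, where $\|W\|\le\kappa m$.

\medskip
Both hypotheses allow inhibition, and both allow sparse as well as mean-field networks. Hypothesis (H1) needs neither leakage nor compactness. It is of the same kind as the assumptions of strong spontaneous activity in \cite{GL,HL}. For the process \eqref{rule} with $L$-Lipschitz intensities one has $\Lambda_{ij}\le L\max_kW_{k\to i}$, because a gap of at most $\max_kW_{k\to i}$ between two potentials remains so after a common input. Hypothesis (H2) puts no restriction on the oscillation of the intensities.

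\subsection{Main results.}
The proofs provide a universal constant $\kappa_1>0$ and a constant $\kappa_2=\kappa_2(\delta,M,L,m,\alpha)>0$. We call a network \emph{weakly coupled} if it satisfies (H1) with $\kappa=\kappa_1$, or (H2) with $\kappa=\kappa_2$. A constant is \emph{structural} if it depends only on $(\delta,M)$ in the first case, and only on $(\delta,M,L,m,\alpha)$ in the second. In particular it does not depend on $N$ or on the graph.

We write $H(\cdot|\cdot)$ for relative entropy and $\nu(f)$ for $\int f\,d\nu$. Given $T<\infty$, let $\bP_\nu$ be the law of the spike trains on $I\times(0,T]$ when $X_0$ has law $\nu$.

\begin{theorem}\label{decay}
For a weakly coupled network there are structural constants $C,c>0$ such that, for every initial law $\nu$ and all $t,T>0$,
\begin{align}
H(\nu P_t\,|\,\mu)&\le C(1+D)\,e^{-ct}\,H(\nu\,|\,\mu),\label{dec1}\\
H(\bP_{\nu P_t}\,|\,\bP_\mu)&\le C\,e^{-ct}\,H(\nu\,|\,\mu).\label{dec2}
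\end{align}
\end{theorem}

The factor $1+D$ appears because one spike is recorded in the potentials of all its targets, and each record survives until that target is reset. For bounded degrees we deduce a Poincar\'e inequality that has no additional terms and is uniform in $N$.

\begin{corollary}\label{poinc}
Consider a weakly coupled pure jump network with in-degrees and out-degrees at most $d$. Then $\Var_\mu f\le C\mu(\Gamma(f,f))$ for all bounded $f$, where $C$ depends only on $d$ and on structural constants.
\end{corollary}

The next theorem says that recording a random fraction $p$ of the neurons captures, on average, at most a fraction $Cp$ of the relative entropy of any perturbation. For a law $\bQ$ of spike trains and a Borel set $R\subset I\times(0,T]$, let $\bQ_R$ be the law of the spikes in $R$.

\begin{theorem}\label{shearer}
Consider a weakly coupled network, and let $\bP$ be $\bP_\mu$ or $\bP_{\delta_x}$. Let $R_1,\dots,R_n$ be Borel subsets of $I\times(0,T]$. Under \textup{(H2)}, assume that $R_k=I_k\times(0,T]$ with $I_k\subset I$. If $\theta_k\ge0$ and $\sum_k\theta_k\one_{R_k}\le1$, then for every law $\bQ$
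\[
\sum_{k=1}^n\theta_k\,H(\bQ_{R_k}|\bP_{R_k})\le C\,H(\bQ|\bP),
\]
with a structural constant $C$.
\end{theorem}

Let $\kl(a|b)$ be the relative entropy between Bernoulli laws with parameters $a$ and $b$.

\begin{corollary}\label{conc}
In the setting of Theorem \ref{shearer}, suppose that no point lies in more than $r$ of the sets $R_k$. Let $g_k$ be a $[0,1]$-valued function of the spikes in $R_k$, and put $\bar g=\frac1n\sum_k\bP(g_k)$. Then for $0<\varepsilon\le1-\bar g$
\[
\bP\Big(\frac1n\sum_{k=1}^ng_k\ge\bar g+\varepsilon\Big)\le\exp\Big(-\frac{n}{Cr}\kl(\bar g+\varepsilon\,|\,\bar g)\Big).
\]
\end{corollary}

Up to the factor $Cr$, this is Chernoff's bound for independent variables. Under (H1) each $g_k$ may be a statistic of one neuron in one time bin. Then $r=1$, and $n$ is the number of neurons times the number of bins, whatever their width. Under either hypothesis, and from a deterministic initial state, one may take for $g_i$ any $[0,1]$-valued time average of the trajectory $X^i$, with $n=N$ and $r=D+1$.

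Our last theorem shows that \eqref{MLS} has no uniform version, and that the delay of order $\log D$ allowed by \eqref{dec1} does occur.

\begin{theorem}\label{neg}
Consider pure jump networks \eqref{rule} with $\phi_j\equiv1$. They all satisfy \textup{(H1)}.
\begin{enumerate}
\item[(a)] For infinitely many $N$ there are such a network on a tree with $N$ vertices and maximal degree three, and a state $x$ with $\mu(x)>0$, such that \eqref{MLS} at $x$ requires $C(t)\ge c\log N$ for every $t\ge1$. Here $c>0$ is universal. The same is true with $\mu$ in place of $P_t(x,\cdot)$.
\item[(b)] For every large $D$ there are such a network and a law $\nu$, with $0<H(\nu|\mu)<\infty$, such that $H(\nu P_t|\mu)\ge\frac13H(\nu|\mu)$ at $t=\frac12\log D$.
\end{enumerate}
\end{theorem}

Part (a) is consistent with \cite{Pa}, where the constants depend on the network. We have not optimized $\kappa_1$ and $\kappa_2$, and we do not claim to reach the whole ergodic regime. Networks without leakage are covered only through (H1).

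We now outline the method. To bound $H(\bQ_R|\bP_R)$ we build an auxiliary process that copies $\bQ$ on $R$ and follows the network dynamics elsewhere, as in coupling by change of measure \cite{ATW,AC}. The obvious bound on the cost of copying is linear in the probability of a discrepancy, and this gives only the square root of an entropy. A quadratic cost is needed, like Marton's \cite{Ma}, and it must stay under control while the copied spikes reveal information about the discrepancies. We obtain one by observing the discrepancies through an artificial noisy channel and measuring how far the output is from pure noise. Differentiating such a quantity produces conditional expectations, as in \cite{GSV}.

Section \ref{sec2} proves a local entropy inequality, Proposition \ref{local}, and then Theorem \ref{decay} and Corollary \ref{poinc}. Section \ref{sec3} treats the Shearer inequality and concentration. Section \ref{sec4} contains the counterexamples.

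\section{Proof of the entropy decay}\label{sec2}

\subsection{Technical results.}
Put $\psi(a,b)=b\log(b/a)-b+a$. This function is jointly convex, and
\begin{equation}\label{psi0}
(\sqrt b-\sqrt a)^2\le\psi(a,b)\le(b-a)^2/a .
\end{equation}
We use two standard facts about point processes \cite[Chapter VI]{Br}. If $\bP$ and $\bQ$ have predictable intensities $\varphi_j$ and $\lambda_j$ lying between positive constants, then
\begin{equation}\label{girs}
H(\bQ|\bP)=\sum_j\int_0^T\bQ(h_j(t))\,dt,\qquad h_j=\psi(\varphi_j,\lambda_j).
\end{equation}
If $\bP$ has such intensities and $d\bQ/d\bP$ lies between positive constants, then $\bQ$ has such intensities too.

\begin{lemma}\label{psilem}
Let $a,a'\in[1,M]$, $b\ge0$ and $h=\psi(a',b)$. Then
\[
|b-a'|\le2\sqrt{Mh}+h,\qquad (a'-b)_+\le2\sqrt{Mh},\qquad \psi(a,b)\le2(a-a')^2+2Mh .
\]
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{psi0} by factoring $b-a'$. For the third, write
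\[
\psi(a,b)=h+\psi(a,a')+(b-a')\log(a'/a).
\]
The middle term is at most $(a-a')^2$. The last is at most $2\sqrt{Mh}\,|a-a'|+h\log M$, hence at most $(a-a')^2+(M+\log M)h$. Finally, $1+\log M\le M$.
\end{proof}

Let $V=(V_\iota)$ be a random vector with finitely many coordinates, all in $[0,\frac12]$, on a probability space with expectation $E$. Adjoin signs $Y_\iota\in\{-1,1\}$ which, given everything else, are independent with means $V_\iota$. Let $\gamma$ be the uniform measure on sign vectors, and put
\[
k_V(y)=\prod_\iota(1+V_\iota y_\iota),\qquad p=E\,k_V,\qquad \cV(V)=\gamma(p\log p).
\]
Thus $p$ is the density of $Y$. We call $\cV(V)\geq0$ the \emph{visibility} of $V$. For bounded random variables $Z,Z'\ge0$ on the original space, define
\[
\langle Z,Z'\rangle_V=E\big(E[Z|Y]\,E[Z'|Y]\big)=\gamma\Big(\frac{E[Zk_V]\,E[Z'k_V]}{p}\Big),\qquad\|Z\|_V^2=\langle Z,Z\rangle_V .
\]
This form is increasing in each argument and satisfies the Cauchy--Schwarz inequality. Also $\langle Z,1\rangle_V=EZ$ and $\|Z\|_V^2\le EZ^2$.

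Let $V^{(\iota)}$ be $V$ with coordinate $\iota$ replaced by $0$. Let $q_\iota=E[V_\iota|Y_{-\iota}]$, where $Y_{-\iota}$ omits the sign $Y_\iota$. Viewing $q_\iota$ as a function of $y_{-\iota}$, we have
\begin{equation}\label{factor}
p=p_{-\iota}\,(1+q_\iota y_\iota),\qquad p_{-\iota}=E\,k_{V^{(\iota)}} .
\end{equation}

\begin{lemma}\label{vis}
Let $V'$ be another such vector on the same space. The following hold with universal constants.
\begin{enumerate}
\item[(i)] If $|V-V'|_1\le1$ almost surely, then $\langle Z,Z'\rangle_{V'}\le C\langle Z,Z'\rangle_V$.
\item[(ii)] The derivative of $\cV$ at $V$ in a bounded random direction $\dot V$ is $\sum_\iota\partial_\iota(\dot V_\iota)$, where $\partial_\iota(Z)=E[Z\artanh q_\iota]$. For $Z\ge0$, the numbers $\partial_\iota(Z)$, $E[Zq_\iota]$ and $\langle Z,V_\iota\rangle_V$ agree up to universal factors. In particular $\cV(V')\le\cV(V)$ whenever $V'\le V$.
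\item[(iii)] Multiplying $V_\iota$ by a constant $1-\theta\in[0,1]$ lowers $\cV$ by at least $c\,\theta\|V_\iota\|_V^2$.
\item[(iv)] Let $V'\le V+Z$, where $Z\ge0$ is a random vector with $|Z|_1\le1$. Then, for every bounded random variable $r\ge0$,
\begin{align}
\cV(V')-\cV(V)&\le C\sum_\iota\langle Z_\iota,V_\iota+Z_\iota\rangle_V,\label{inc}\\
\gamma\big(E[r(k_{V'}-k_V)]\log p\big)&\le C\sum_\iota\langle rZ_\iota,V_\iota\rangle_V .\label{rate}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $v\mapsto\log(1\pm v)$ is $2$-Lipschitz on $[0,\frac12]$. Hence $e^{-2}\le k_{V'}/k_V\le e^2$, and we may take $C=e^6$.

(ii) The derivative equals $\gamma(\dot p\log p)$, where $\dot p=\sum_\iota y_\iota E[\dot V_\iota k_{V^{(\iota)}}]$. In the term indexed by $\iota$, insert \eqref{factor} and average over $y_\iota$. This gives $\partial_\iota(\dot V_\iota)$. Next, $q\le\artanh q\le\frac43q$ on $[0,\frac12]$, and $E[Zq_\iota]=\langle Z,V_\iota\rangle_{V^{(\iota)}}$. The comparison therefore follows from (i). Monotonicity follows by integrating along the segment from $V'$ to $V$.

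(iii) Replacing $V_\iota$ by $sV_\iota$ leaves $Y_{-\iota}$ unchanged. The derivative of the visibility in $s$ is thus $E[V_\iota\artanh(sq_\iota)]\ge cs\|V_\iota\|_V^2$. Integrate over $[1-\theta,1]$.

(iv) By monotonicity we may replace $V'$ by $V\vee V'$ in \eqref{inc}. Along the segment $V^s$ from $V$ to $V\vee V'$ we have $0\le\dot V^s\le Z$, $V^s\le V+Z$ and $|V^s-V|_1\le1$. Now (ii) and (i) give \eqref{inc}.

For small $s>0$, adjoin a Bernoulli variable $\zeta$ with conditional mean $sr$. Apply \eqref{inc} to $V+\zeta(V'-V)$, with $\zeta Z$ in place of $Z$. The new density is $p+sE[r(k_{V'}-k_V)]$, and the right hand side is $Cs\sum_\iota\langle rZ_\iota,V_\iota\rangle_V+O(s^2)$. Dividing by $s$ and letting $s\to0$ gives \eqref{rate}.
\end{proof}

\subsection{A local entropy inequality.}
We need a slightly more general reference law. Fix an initial state $x$, a horizon $T$, a Borel function $\delta_0:(0,T]\to[0,\delta/2]$, and a finite set $\omega\subset I\times(0,T)$ of \emph{forced} spikes at distinct times. A forced spike of $j$ applies $\Delta_j$, like any other spike of $j$. Given the remaining spikes $\xi$, let $X_t(\xi)$ be the resulting state. Let $\bP$ be the law of $\xi$ with intensities
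\[
\varphi_j(t,\xi)=\phi_j(X^j_{t-}(\xi))-\delta_0(t)\in[\delta/2,M].
\]
Under (H1) we call every Borel set $R\subset I\times(0,T]$ \emph{admissible}. Under (H2) the admissible sets are those of the form $\{(j,t):\tau_j<t\le T\}$, where each $\tau_j$ is $0$, $T$, or the time of a forced spike of $j$.

Put $A_{ij}=\Lambda_{ij}/(\kappa\delta)$ under (H1), and $A_{ij}=W_{j\to i}/(\kappa m)$ under (H2), with $A_{ii}=0$. Then $\|A\|\le1$, so the matrix $G=\sum_{k\ge0}2^{-k}(A^{\mathsf T})^k$ satisfies $\|G\|\le2$.

\begin{proposition}\label{local}
One can choose $\kappa_1$ and $\kappa_2$ so that the following holds for weakly coupled networks, with structural constants $\sigma,C>0$. Let $\bQ$ have predictable intensities $\lambda_j$ lying between positive constants, and let $h_j$ be as in \eqref{girs}. Then for every admissible $R$
\begin{equation}\label{main}
H(\bQ_R|\bP_R)\le C\sum_j\int_0^T\big(\one_R(j,t)+w^R_j(t)\big)\,\bQ(h_j(t))\,dt,
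\end{equation}
where
\[
w^R(t)=\frac{\sigma}{16}\int_t^Te^{-\sigma(v-t)}\,G\one_R(\cdot,v)\,dv .
\]
\end{proposition}

The proof takes the rest of this subsection. Rescale time so that $\delta=2$. All the intensities $\varphi_j$ are then at least $1$. Fix $\varepsilon\in(0,\frac18]$, and put $w_i=w_i^R+\varepsilon$ and $a_i=\sqrt{w_i}$. Since $\|G\|\le2$, $A^{\mathsf T}G\le2G$ and $G\ge\mathrm{Id}$ entrywise,
\begin{equation}\label{weights}
a_i\le\frac12,\qquad\sum_iA_{ij}w_i\le2w_j,\qquad\dot a_i\le\frac\sigma2a_i-\frac{\sigma}{32a_i}\one_R(i,t)\quad\text{for a.e. }t.
\end{equation}
It suffices to prove \eqref{main} with $w$ in place of $w^R$, and then let $\varepsilon\to0$.

\medskip
\noindent\emph{The coupling.} We construct a pair $(\xi,\eta)$. Abbreviate
\[
\lambda_j=\lambda_j(t,\xi),\qquad\varphi_j'=\varphi_j(t,\xi),\qquad\varphi_j=\varphi_j(t,\eta),\qquad h_j=\psi(\varphi'_j,\lambda_j).
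\]
If $(j,t)\notin R$, neuron $j$ spikes in both processes at rate $\lambda_j\wedge\varphi_j$, in $\xi$ alone at rate $(\lambda_j-\varphi_j)_+$, and in $\eta$ alone at rate $(\varphi_j-\lambda_j)_+$. If $(j,t)\in R$, it spikes in both at rate $\lambda_j$, and never in one alone. A spike is \emph{common} if it occurs in both processes, and \emph{discrepant} otherwise. The process $\xi$ has law $\bQ$, and $\eta=\xi$ on $R$. Hence
\begin{equation}\label{dpi}
H(\bQ_R|\bP_R)\le H(\operatorname{law}\eta\,|\,\bP).
\end{equation}
Put $\rho_j=|\varphi_j-\varphi_j'|+2\sqrt{Mh_j}$. By Lemma \ref{psilem},
\begin{equation}\label{rho}
|\lambda_j-\varphi_j|\le\rho_j+h_j,\qquad(\varphi_j-\lambda_j)_+\le\rho_j .
\end{equation}

We shall record the discrepancies in an adapted vector $V_t$ with coordinates in $[0,\frac12]$ and with $V_0=0$. Between spikes it is Lipschitz in time, and at forced spikes it can only decrease. Each of the above events $e$ has a rate $r_e$ and sends $V=V_{t-}$ to a predictable value $V^e$.

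From now on $E$ denotes conditional expectation given the history of $\eta$ strictly before $t$. Under $E$, the numbers $\varphi_j$ are constants. The objects $p$, $\cV$, $\partial_\iota$ and $\|\cdot\|=\|\cdot\|_V$ refer to $E$ and $V=V_{t-}$. Define
\[
g_j=\sum_eE[r_e(k_{V^e}-k_V)],\qquad n_j=\sum_{e:\ \eta\text{ spikes}}E[r_ek_{V^e}],
\]
where both sums run over the events at neuron $j$. We write $\E$ for unconditional expectation.

\begin{lemma}\label{balance}
We have
\[
H(\bQ_R|\bP_R)\le\E\int_0^T\Big(\cD+\sum_j\cT_j\Big)dt,
\]
where
\[
\cD=\sum_\iota\partial_\iota(\dot V_\iota),\qquad\cT_j=\gamma(g_j\log p)+\gamma\big(\psi(\varphi_jp,n_j)\big).
\]
\end{lemma}

\begin{proof}
In the filtration of $\eta$, the intensity of $\eta_j$ is $\ell_j=\gamma(n_j)$. Let $p_t(y)$ be the conditional expectation of $k_{V_t}(y)$ given $\eta$ up to time $t$. The filtering equation for a bounded semimartingale observed through a point process \cite[Chapter IV]{Br} gives, between forced spikes,
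\[
dp_t=\Big(E[\partial_tk_V]+\sum_jg_j\Big)dt+\sum_j\Big(\frac{n_j}{\ell_j}-p_{t-}\Big)\big(d\eta_j(t)-\ell_j\,dt\big).
\]
This is a finite system, and $p_t$ and $\ell_j$ stay between positive constants. By the chain rule, the drift of $\gamma(p_t\log p_t)$ is
\[
\cD+\sum_j\gamma(g_j\log p)+\sum_j\gamma\Big(n_j\log\frac{n_j}{\ell_jp}\Big).
\]
Adding $\sum_j\psi(\varphi_j,\ell_j)$ turns this into $\cD+\sum_j\cT_j$. By \eqref{girs}, the expected time integral of the added term is $H(\operatorname{law}\eta|\bP)$.

Almost surely $\eta$ has no spike at a forced time, so the visibility cannot increase there, by Lemma \ref{vis}(ii). The visibility starts at $0$ and ends nonnegative. Together with \eqref{dpi} this proves the lemma.
\end{proof}

We record two formulas that apply under both hypotheses. First let $(j,t)\notin R$. Under $E$, adjoin an independent variable $\upsilon$, uniform on $[0,\varphi_j]$, and put $\zeta=\one_{\{\upsilon>\lambda_j\}}$. Let $V^+$ be the value of the vector after a spike of $\eta_j$ which is discrepant if $\zeta=1$ and common if $\zeta=0$. Let $V^\xi$ be its value after a spike of $\xi_j$ alone. Then $n_j=\varphi_jE\,k_{V^+}$, and therefore
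\begin{equation}\label{off}
\cT_j=\gamma\big(E[(\lambda_j-\varphi_j)_+(k_{V^\xi}-k_V)]\log p\big)+\varphi_j\big(\cV(V^+)-\cV(V)\big).
\end{equation}
By \eqref{rho}, we have $\varphi_j\|\zeta\|\le\|\rho_j\|$.

Second, apply Lemma \ref{psilem} with $a=\varphi_j$, $a'=E[\varphi'_j|Y]$ and $b=E[\lambda_j|Y]$. Joint convexity gives $\psi(a',b)\le E[h_j|Y]$, so
\begin{equation}\label{cost}
E\,\psi(\varphi_j,E[\lambda_j|Y])\le2\big\|\,|\varphi_j-\varphi_j'|\,\big\|^2+2M\,Eh_j .
\end{equation}

Below, $\sum_R$ denotes the sum over those $j$ with $(j,t)\in R$.

\begin{proof}[Proof of Proposition \ref{local} under \textup{(H1)}]
In this proof $C$ and $c$ are universal.

Define $U\in[0,1]^N$, starting from $0$, as follows. A common spike of $j$ sets $U_j$ to $0$. A discrepant spike of $j$ sets $U_j$ to $1$ and replaces every other $U_i$ by $\min(1,U_i+A_{ij})$. Nothing else changes $U$. Then
\[
|\varphi_i-\varphi_i'|\le2\kappa U_i .
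\]
If $U_i=1$, this is the bound on the oscillation of $\phi_i$. If $U_i<1$, the two copies of neuron $i$ have the same last reset, or neither has been reset. Since then their inputs have differed only by spikes counted in $U_i$. Inserting or deleting these spikes one at a time gives the bound.

Take $V_i=a_iU_i$, and put $u_i=\|U_i\|$ and $\tilde A=A+\mathrm{Id}$. Then
\begin{equation}\label{rho1}
\|\rho_j\|^2\le8\kappa^2u_j^2+8M\,Eh_j .
\end{equation}
By Lemma \ref{vis}(ii), $\partial_i(U_i)$ is comparable to $a_iu_i^2$. So \eqref{weights} gives
\begin{equation}\label{drift1}
\cD\le C\sigma\sum_jw_ju_j^2-c\sigma\sum_Ru_j^2 .
\end{equation}

\emph{Outside $R$.} The vector $v=(a_i\tilde A_{ij})_i$ satisfies $|v|_1\le1$, and
\[
V^\xi\le V+v,\qquad V^+\le V^{(j)}+\zeta v .
\]
Bound the first term of \eqref{off} by \eqref{rate} and \eqref{rho}, using $\langle h_j,U_i\rangle_V\le Eh_j$. In the second term, pass from $V$ to $V^{(j)}$ by Lemma \ref{vis}(iii), and from $V^{(j)}$ to $V^+$ by \eqref{inc} and Lemma \ref{vis}(i). Since $\varphi_j\ge1$, we obtain
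\begin{equation}\label{T1}
\cT_j\le-cw_ju_j^2+C\sum_i\tilde A_{ij}w_i\big(\|\rho_j\|u_i+\|\rho_j\|^2+Eh_j\big).
\end{equation}

\emph{Inside $R$.} Now $n_j=E[\lambda_jk_{V^{(j)}}]$ does not depend on $y_j$, and $g_j=n_j-E[\lambda_jk_V]$ is odd in $y_j$. Insert \eqref{factor} into the definition of $\cT_j$. The term $\gamma(g_j\log p_{-j})$ vanishes, and the two terms $\gamma(n_j\log(1+q_jy_j))$ cancel. What remains is
\[
\cT_j=E\,\psi(\varphi_j,E[\lambda_j|Y_{-j}])-E[\lambda_j\log(1+q_jY_j)].
\]
By Jensen's inequality and \eqref{cost}, the first term is at most $8\kappa^2u_j^2+2MEh_j$. Averaging over $Y_j$ turns the second into $-E[\lambda_j\chi]$, where
\[
\chi=V_j\artanh q_j+\tfrac12\log(1-q_j^2).
\]
Since $E[V_j|Y_{-j}]=q_j$, we have $E\chi\ge\frac12Eq_j^2\ge cw_ju_j^2$. Since $V_j,q_j\le a_j$, we have $|\chi|\le Ca_jq_j$. Hence, by \eqref{rho},
\[
-E[\lambda_j\chi]\le-\varphi_jE\chi+Ca_jE[(\rho_j+h_j)q_j]\le-cw_ju_j^2+Cw_j(\|\rho_j\|u_j+Eh_j).
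\]
So \eqref{T1} also holds inside $R$, after adding $8\kappa^2u_j^2+2MEh_j$ to its right hand side.

\emph{Summation.} Use $\|\rho_j\|u_i\le\kappa u_i^2+\kappa^{-1}\|\rho_j\|^2$ and \eqref{rho1}, together with $\sum_j\tilde A_{ij}\le2$ and $\sum_i\tilde A_{ij}w_i\le3w_j$. With \eqref{drift1} this gives
\begin{align*}
\cD+\sum_j\cT_j\le{}&(C\sigma+C\kappa-c)\sum_jw_ju_j^2+(8\kappa^2-c\sigma)\sum_Ru_j^2\\
&+\frac{CM}{\kappa}\sum_j\big(w_j+\one_R(j,t)\big)Eh_j .
\end{align*}
Choose $\sigma$, and then $\kappa=\kappa_1$, so small that the first two coefficients are negative. Both choices are universal. Since $\E\,Eh_j=\bQ(h_j)$, Lemma \ref{balance} gives \eqref{main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local} under \textup{(H2)}]
Here $C$ and $c$ are structural. They do not depend on $\sigma$, on $\kappa$, or on the integer $K$ introduced below.

We use two vectors $B\in\{0,1\}^N$ and $U\in[0,1]^N$, both starting from $0$. A discrepant spike of $j$ sets $B_j$ to $1$, and a common or forced spike of $j$ sets it to $0$. A discrepant spike of $j$ also replaces each $U_i$ by $\min(1,U_i+\kappa A_{ij})$. At all other times $\dot U=-\alpha U$.

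Whenever $B_i=0$, we have $|X^i(\xi)-X^i(\eta)|\le mU_i$. Indeed, this holds initially and when both copies are reset, and by (H2) it is preserved by the flow and by every input. Therefore
\[
|\varphi_i-\varphi_i'|\le MB_i+LmU_i .
\]
For each $i$, let $V$ have one coordinate $a_iB_i$ and $K$ coordinates equal to $a_iU_i$. Assume that $K\kappa\le1$. Put $b_i=\|B_i\|$, $u_i=\|U_i\|$ and $\rho'_j=LmU_j+2\sqrt{Mh_j}$. Then
\begin{equation}\label{rho2}
\|\rho'_j\|^2\le C(u_j^2+Eh_j),\qquad\|\rho_j\|^2\le C(b_j^2+u_j^2+Eh_j).
\end{equation}
From Lemma \ref{vis}(ii), \eqref{weights} and $\dot U=-\alpha U$ we get
\begin{equation}\label{drift2}
\cD\le C\sigma\sum_jw_jb_j^2+K(C\sigma-c)\sum_jw_ju_j^2-cK\sigma\sum_Ru_j^2 .
\end{equation}

\emph{Inside $R$.} Admissibility implies $B_j=0$. Thus $b_j=0$, and a spike of $j$ does not change $V$. So $g_j=0$, and by \eqref{cost}
\[
\cT_j=E\,\psi(\varphi_j,E[\lambda_j|Y])\le C(u_j^2+Eh_j).
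\]

\emph{Outside $R$.} Let $e_j$ be the unit vector of the coordinate $a_jB_j$. Let $v$ have the entry $\kappa A_{ij}a_i$ on each copy of $a_iU_i$, and $0$ elsewhere. Then $|v|_1\le\frac12$, and
\[
V^\xi\le V+(1-B_j)a_je_j+v,\qquad(1-B_j)(\lambda_j-\varphi_j)_+\le\rho'_j+h_j .
\]
These bounds allow us to apply \eqref{rate} to the first term of \eqref{off}.

For the second term, let $V^\circ$ be $V$ with $B_j$ replaced by $B_j\one_{\{\upsilon>1\}}$. The kernel $k_V$ is affine in each coordinate and $\upsilon$ is independent of $V$. So this change has the same effect on $\cV$ as multiplying $B_j$ by $1-1/\varphi_j$. By Lemma \ref{vis}(iii),
\[
\varphi_j\big(\cV(V^\circ)-\cV(V)\big)\le-cw_jb_j^2 .
\]
Next, put $\zeta'=\zeta\,(1-B_j\one_{\{\upsilon>1\}})$. Then
\[
V^+\le V^\circ+\zeta'a_je_j+\zeta v .
\]
The average of $\varphi_j\zeta'$ over $\upsilon$ equals $(\varphi_j-\lambda_j)_+$ if $B_j=0$, and equals $(1-\lambda_j)_+\le(\varphi'_j-\lambda_j)_+$ if $B_j=1$. In both cases it is at most $\rho'_j$, so $\varphi_j\|\zeta'\|\le\|\rho_j'\|$. Apply \eqref{inc} at $V^\circ$, together with Lemma \ref{vis}(i). Collecting the terms gives
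\begin{align*}
\cT_j\le{}&-cw_jb_j^2+Cw_j\big(\|\rho'_j\|b_j+\|\rho'_j\|^2+Eh_j\big)\\
&+CK\kappa\sum_iA_{ij}w_i\big(\|\rho_j\|u_i+\|\rho_j\|^2+Eh_j\big).
\end{align*}

\emph{Summation.} By Young's inequality, \eqref{rho2}, \eqref{weights} and $K\kappa\le1$,
\[
\sum_j\cT_j\le(CK\kappa-c)\sum_jw_jb_j^2+C\sum_j\big(w_j+\one_R(j,t)\big)(u_j^2+Eh_j).
\]
Add \eqref{drift2}. First choose $\sigma$ with $C\sigma\le c/2$. Then choose $K$ so large that all the coefficients of $u_j^2$ are negative. Finally choose $\kappa=\kappa_2\le1/K$ with $CK\kappa\le c/2$. Only the terms in $Eh_j$ can now be positive, and Lemma \ref{balance} gives \eqref{main}.
\end{proof}

\subsection{Proof of Theorem \ref{decay}.}
We may assume that $\nu=f\mu$ has finite relative entropy. Suppose first that $f$ lies between positive constants. Fix $x$ and $s>0$, and put $\mu_s=P_s(x,\cdot)$ and $\nu_s=f\mu_s/\mu_s(f)$. We work on $(0,s+t+T]$, with the two windows
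\[
J_1=(s+t/2,\ s+3t/4],\qquad J_2=(s+3t/4,\ s+t].
\]
Let $\delta_0=\frac\delta2\one_{J_1\cup J_2}$. Let the forced spikes $\omega$ be independent Poisson processes of intensity $\delta_0$, one for each neuron. Write $\bP^\omega$ for the corresponding reference law, and put $\bQ^\omega=f(X_s)\bP^\omega/\mu_s(f)$.

After averaging over $\omega$, the forced and unforced spikes together follow the original network dynamics. The state at time $s$ has law $\mu_s$ under $\bP^\omega$, and law $\nu_s$ under $\bQ^\omega$. The function $u\mapsto\bQ^\omega(h_j(u))$ does not depend on $\omega$, and it vanishes for $u>s$. By \eqref{girs}, its integral, summed over $j$, is $H(\nu_s|\mu_s)$.

Call $j$ \emph{good} if it has a forced spike in $J_1$, and if $j$ and all its targets have forced spikes in $J_2$. The probability that $j$ is not good is at most
\[
\pi=(D+2)e^{-\delta t/8}.
\]
Let $\tau_j$ be the time of the first forced spike of $j$ if $j$ is good, and $0$ otherwise. This defines an admissible set $R=R(\omega)$, which contains all points later than $s+3t/4$.

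Given $\omega$, the spikes in $R$ determine $X_{s+t}$. Indeed, if $i$ has a forced spike in $J_2$, then $X^i_{s+t}$ depends only on spikes in $J_2$. If it has none, then neither $i$ nor any neuron targeting $i$ is good, so their entire spike trains lie in $R$. Convexity and data processing now give
\[
H(\nu_sP_t|\mu_sP_t)\le\E_\omega H(\bQ^\omega_R|\bP^\omega_R).
\]
For $v\le s+t/2$ we have $\E_\omega\one_R(j,v)\le\pi$. Since $\|G\|\le2$, it follows that
\[
\E_\omega\big(\one_R(j,u)+w_j^R(u)\big)\le2\pi+e^{-\sigma t/2}\qquad(u\le s).
\]
Proposition \ref{local} therefore yields
\begin{equation}\label{finite}
H(\nu_sP_t|\mu_sP_t)\le C\big(2\pi+e^{-\sigma t/2}\big)H(\nu_s|\mu_s).
\end{equation}

For the spike trains, call $j$ good as soon as it has a forced spike in $J_1$. The set $R$ still contains $I\times(s+t,s+t+T]$. So the right hand side of \eqref{finite}, now with $\pi=e^{-\delta t/8}$, bounds $H(\bP_{\nu_sP_t}|\bP_{\mu_sP_t})$.

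Let $s\to\infty$. Then $\mu_s\to\mu$ and $\nu_s\to\nu$ in total variation, and $H(\nu_s|\mu_s)\to H(\nu|\mu)$. Joint lower semicontinuity of relative entropy gives \eqref{dec1} and \eqref{dec2}. For general $f$, use the normalized truncations of $(f\wedge n)\vee n^{-1}$. They converge to $f$ in $L^1(\mu)$ and their entropies converge, so lower semicontinuity applies again. \qed

\subsection{Proof of Corollary \ref{poinc}.}
Apply \eqref{dec1} to $\nu=(1+\varepsilon g)\mu$, with $g$ bounded and centered, and let $\varepsilon\to0$. This bounds the squared norm of the adjoint $P_t^*$ on centered functions in $L^2(\mu)$ by $C(1+d)e^{-ct}$. The operator $P_t$ has the same norm. Choose $t_0$ so that this bound is at most $\frac12$. Then
\[
\Var_\mu f\le2\big(\Var_\mu f-\Var_\mu P_{t_0}f\big)=4\int_0^{t_0}\mu\big(\Gamma(P_tf,P_tf)\big)dt .
\]
By Gronwall's lemma and the invariance of $\mu$, it remains to show that, for bounded $g$,
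\begin{equation}\label{G2}
\Ge\Gamma(g,g)-2\Gamma(g,\Ge g)\ge-4M(d+1)^2\,\Gamma(g,g).
\end{equation}
Fix $x$. Put $g_i=g(\Delta_ix)-g(x)$ and $g_{ji}=g(\Delta_i\Delta_jx)-g(\Delta_jx)$. Let $\phi_i$ and $\phi_{ji}$ be the rates of $i$ at $x$ and at $\Delta_jx$. The left hand side of \eqref{G2} equals
\[
\sum_{i,j}\phi_j\Big[\phi_{ji}\big(\tfrac12g_{ji}^2-g_jg_{ji}\big)+\phi_i\big(g_ig_j-\tfrac12g_i^2\big)\Big].
\]
Every term is at least $-M(\phi_ig_i^2+\phi_jg_j^2)$. We use this bound when the set consisting of $i$ and its targets meets the corresponding set for $j$. For each $i$ there are at most $(d+1)^2$ such $j$.

For all other pairs, the maps $\Delta_i$ and $\Delta_j$ commute, $\phi_{ji}=\phi_i$, and $z=g_{ji}-g_i$ is symmetric in $i$ and $j$. The terms $(i,j)$ and $(j,i)$ then add up to $\phi_i\phi_jz^2\ge0$. This proves \eqref{G2}. \qed

\section{Shearer inequality and concentration}\label{sec3}

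\subsection{Proof of Theorem \ref{shearer}.}
By the truncation used above, we may assume that $F=d\bQ/d\bP$ lies between positive constants. Let $\bP=\bP_{\delta_x}$, and apply Proposition \ref{local} with no forced spikes and $\delta_0=0$. The weight $w^R$ is a positive linear function of $\one_R$, so
\[
\sum_k\theta_k\big(\one_{R_k}+w^{R_k}\big)\le1+\tfrac18 .
\]
Summing \eqref{main} with the weights $\theta_k$ and using \eqref{girs} proves the claim.

For $\bP=\bP_\mu$, apply the case just proved on $(0,s+T]$, with a density proportional to $F$ evaluated on the window $(s,s+T]$. Use the translated sets $R_k$ under (H1), and the larger sets $I_k\times(0,s+T]$ under (H2). This proves the inequality for the reference law $\bP_{\mu_s}$, where $\mu_s=P_s(x,\cdot)$. Now let $s\to\infty$ as in the proof of Theorem \ref{decay}. \qed

\subsection{Proof of Corollary \ref{conc}.}
We follow the argument given in \cite{GLSS} for product measures. Let $\Omega_0$ be the event in question. We may assume that it has positive probability, and we put $\bQ=\bP(\cdot|\Omega_0)$. Theorem \ref{shearer} with $\theta_k=1/r$, data processing and the joint convexity of $\kl$ give
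\[
Cr\log\frac1{\bP(\Omega_0)}\ge\sum_k\kl\big(\bQ(g_k)\,|\,\bP(g_k)\big)\ge n\kl\Big(\frac1n\sum_k\bQ(g_k)\,\Big|\,\bar g\Big)\ge n\kl(\bar g+\varepsilon\,|\,\bar g).
\]
This is the stated bound. \qed

\section{Counterexamples}\label{sec4}

When $\phi_j\equiv1$, the spike trains are independent Poisson processes of rate $1$. We extend them to negative times.

\subsection{Proof of Theorem \ref{neg}(a).}
A wave of spikes running in order along a path of length $n$ has entropy of order $n\log n$. If the wave continues into a binary tree, its front moves in a region where each step costs only a bounded amount. The carr\'e du champ sees only this front.

Let $n=2^l-1\ge3$. Take a directed path $v_1\to\dots\to v_n$, and let $v_n$ point to the root of a complete binary tree with $n$ vertices, directed away from its root. Thus $N=2n$. Put $m=1$ and $W=1$ on these edges, with no other synapses. Let $x$ be $0$ at $v_1$ and $1$ elsewhere. Spiking every neuron once, children before parents, produces $x$, so $\mu(x)>0$.

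For a state $z$, let $\cC(z)$ be the set of vertices $v$ such that $z$ vanishes on the whole path from $v_1$ to $v$. A spike of $v$ sets its children to $1$. So one spike increases $|\cC|$ by at most one.

Start from $x$, fix $t\ge1$, and write $\cC=\cC(X_t)$. The last spike times $\tau_v$ before $t$ are independent and identically distributed. If $v\ne v_1$ and $X^v_t=0$, then $\tau_v$ is later than the last spike of the parent of $v$. Hence
\begin{equation}\label{up}
\mathbb P(|\cC|\ge k)\le1/k!\qquad(k\le n).
\end{equation}
Conversely, $|\cC|=2n$ if all the $\tau_v$ are positive and increase along the edges. By the hook formula for trees \cite[\S5.1.4]{Kn}, this event has probability $(1-e^{-t})^{2n}/\prod_vd_v$, where $d_v$ counts $v$ and its descendants. The path contributes $(2n)!/n!\le4^nn!$ to the product. The binary tree contributes
\[
\prod_{k=2}^l(2^k-1)^{2^{l-k}}\le2^{3(n+1)/2}\le4^n .
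\]
Since $(1-e^{-1})^2\ge\frac13$, we obtain
\begin{equation}\label{low}
\mathbb P(|\cC|=2n)\ge48^{-n}/n! .
\end{equation}

Define $f=|\cC|!$ if $|\cC|\le n$, and $f=n!\,96^{|\cC|-n}$ otherwise. Put $Z=P_tf(x)$. By \eqref{up} and \eqref{low},
\[
\E\big[f(X_t);\,|\cC|<n\big]\le n,\qquad2^n\le Z\le n+96^n\le97^n .
\]
Since $f\ge1$, for large $n$ we have
\[
P_t(f\log f)(x)-Z\log Z\ge(Z-n)\log n!-Zn\log97\ge\tfrac12Zn\log n .
\]
On the other hand, a spike multiplies $f$ by at most $n$ when $|\cC|<n$, and by at most $96$ otherwise. Therefore $\Gamma(f,f)/f$ is at most $n^3f$ in the first case, and at most $96^2nf$ in the second. It follows that
\[
P_t\big(\Gamma(f,f)/f\big)(x)\le n^4+96^2nZ\le CnZ .
\]
Thus $C(t)\ge c\log N$. The function $f$ does not depend on $t$, so letting $t\to\infty$ gives the statement for $\mu$. \qed

By \eqref{psi0}, the same lower bound holds for the log-Sobolev inequality with $\Gamma(\sqrt f,\sqrt f)$, and for the modified inequality with $\sum_j\phi_j\psi(f,f\circ\Delta_j)$. By Corollary \ref{poinc}, the Poincar\'e constants of $\mu$ for these networks remain bounded.

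\subsection{Proof of Theorem \ref{neg}(b).}
Take one central neuron with $D$ targets, which we call leaves. Let the weights be $1$, let $m=D$, and let there be no other synapses. Let $\nu$ be the Dirac mass at $0$. In equilibrium all potentials vanish exactly when the centre has the oldest last spike. So $H(\nu|\mu)=\log(D+1)$.

Put $t=\frac12\log D$ and $k=\lceil\sqrt D/2\rceil$. Let $\Omega_1$ be the set of states in which the largest potential of a leaf is smaller than $D$ and is shared by at least $k$ leaves.

Start from $\nu$. The number of leaves that stay silent up to time $t$ is binomial with mean $\sqrt D$, and these leaves all have the largest potential. The centre spikes fewer than $D$ times with probability tending to $1$. Hence $\nu P_t(\Omega_1)\to1$ as $D\to\infty$.

In equilibrium, $\Omega_1$ requires that the centre does not spike between the oldest and the $k$-th oldest of the last spikes of the leaves. Reading time backwards from the latter, the remaining $k-1$ leaves must all appear before the centre does. Thus $\mu(\Omega_1)\le1/k$, and data processing gives
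\[
H(\nu P_t|\mu)\ge\nu P_t(\Omega_1)\log k-\log2=\big(\tfrac12-o(1)\big)\log D .
\]
For large $D$ this exceeds $\frac13\log(D+1)$. \qed

\end{document}
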